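# The Typical Cost of a Differentiable Lower-Level Response: One Constraint Is Easier Than Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saxena and Aggarwal (2026) make a constrained lower-level reinforcement learning problem differentiable by letting the upper-level parameter act only through random binary encodings. The expected number of encodings bounds both the curvature of the upper objective and the second moment of its gradient estimator. For accuracy $\delta$, they use $\widetilde\Theta(\delta^{-2})$ encodings at every parameter. We ask how many are needed at a typical parameter, if the response must remain accurate at all parameters. With one constraint, $\widetilde O(\delta^{-1})$ encodings suffice on average and almost everywhere, for every state space and every smooth, uniformly strictly feasible family of signals. No gap or uniqueness condition is needed, and the rate is optimal. With two constraints the statement is false: some family requires $\Omega(\delta^{-\beta})$ encodings at every parameter, with $\beta>1$, and $\beta$ can approach $2$ as constraints are added. For almost every choice of constraint budgets, however, the rate $\widetilde O(\delta^{-1})$ holds for any number of constraints. This last result also covers unknown parametric dynamics, where it bounds the number of environment samples.

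## 1 Introduction

In constrained bilevel reinforcement learning (RL), an upper-level parameter $v$ specifies the reward and constraint of a constrained Markov decision process (CMDP). The upper-level loss is evaluated at the policy that this CMDP induces. Safe alignment, constraint inference and reward design all have this form. The optimal policy can jump as $v$ moves, so the upper objective may have no useful gradient.

Saxena and Aggarwal (2026) replace the optimal policy by a random response whose expected suboptimality and expected constraint violation are small. Their lower-level algorithm sees $v$ only through randomly encoded signs, so a likelihood ratio gives an unbiased upper gradient. Their sample complexity is $\widetilde O(\delta^{-6}\epsilon_o^{-2})$ for lower accuracy $\delta$ and stationarity error $\epsilon_o$. One factor $\delta^{-2}$ pays for solving the CMDP. The other two, for curvature and gradient variance, come from the number of encodings.

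At a parameter where two policies tie, $\delta^{-2}$ encodings can be necessary. This suggests a question about the other parameters.

> *How many encodings does a response need at a typical $v$, if it must be accurate at every $v$?*

On a general state space the optimal policy can change at every $v$, so one cannot appeal to a gap. If only the reward varies, the optimal value is convex up to a quadratic term, and is therefore flat to second order at most points. That convexity is lost when the constraints vary. We show that the answer then depends on the number of constraints.

Our contributions are the following.

- **One constraint.** In the signal model of Saxena and Aggarwal, we construct a response that is accurate everywhere and uses $\widetilde O(\delta^{-1})$ encodings on average. It makes $O(\log^2(1/\delta))$ calls to a black-box solver. The bounds on average curvature and average gradient second moment both fall from $\widetilde O(\delta^{-2})$ to $\widetilde O(\delta^{-1})$.
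- **Lower bounds.** The exponent $1$ is optimal for one constraint. With two constraints it can exceed $1$ at every parameter, and with more it can approach $2$. The same exponents bound the average squared gradient of any accurate response, encoded or not.
- **Generic budgets.** For any number of constraints, the exponent returns to $1$ for almost every budget vector, even if the parameter also enters the dynamics.

## 2 Related Work

### 2.1 Bilevel Optimization and Reinforcement Learning

The approximate response, the binary encoding and the score-function gradient are due to Saxena and Aggarwal (2026). Their bounds do not vary with $v$. Gaur et al. (2026) obtain faster bilevel rates for an unconstrained, regularized lower level with a smooth solution map. Chen et al. (2025) and Jiang and Bolognani (2026) use randomized smoothing for nonsmooth bilevel problems under regularity conditions on the solution map. We impose none.

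### 2.2 Fast Rates in Constrained Reinforcement Learning

The minimax sample complexity of finite CMDPs is of order $\delta^{-2}$ (Vaswani et al., 2022). The closest earlier result is the $\widetilde O(\delta^{-1})$ bound of Jiang and Ye (2024). It concerns finite CMDPs and depends on a gap between vertices of the occupancy polytope. Without constraints, fast rates are known under margin conditions (Hu et al., 2021) and in linear-quadratic control (Mania et al., 2019). Our upper bounds use none of these structures.

### 2.3 Techniques

We use the Bernoulli race of Dughmi et al. (2017), and we extract mixtures from cutting planes as in Nemirovski et al. (2010). The averaging arguments rely on the geometry of monotone maps (Minty, 1962; Debrunner and Flor, 1964; Alberti and Ambrosio, 1999). Our counterexamples combine the reuse of coordinates in Assouad's (1983) embedding with a paraproduct correction (Bony, 1981). They are related to the irregular vertical curves of Antonelli and Young (2024).

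## 3 Problem Formulation

### 3.1 Parameterized Constrained MDPs

Fix a discounted environment on arbitrary measurable state and action spaces, and a policy class $\Pi$ closed under finite mixtures. For $v=(x,y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$, let $J_r(\pi,x)\in\mathbb R$ and $J_c(\pi,y)\in\mathbb R^m$ be the reward and constraint returns. Put $d=d_x+d_y$ and
$$V(v)=\sup\{J_r(\pi,x):\pi\in\Pi,\ J_c(\pi,y)\ge0\}.$$

**Assumption 1 (Smooth returns).** Each scalar return, its gradient in $v$ and its Hessian in $v$ have norm at most $1$, uniformly in $\pi$ and $v$.

**Assumption 2 (Uniform Slater condition).** There is $\underline c>0$ such that, for every $v$, some policy has all constraint returns at least $\underline c$.

After rescaling, both follow from Assumptions 1 and 2 of Saxena and Aggarwal (2026), who take $m=1$.

We write $\mathcal B(u,h)$ for the closed $\ell_\infty$ ball and study $v\in\mathcal V=[-1,1]^d$. Unless stated otherwise, $O(\cdot)$ hides factors polynomial in $d$ and $1/\underline c$, and $\widetilde O(\cdot)$ also hides powers of $\log(1/\delta)$.

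### 3.2 Encoded Responses

A *response* assigns a random policy $\widehat\pi$ to each $v$. It is *$\delta$-accurate at $v$* if
$$\mathbb E_v[V(v)-J_r(\widehat\pi,x)]\le\delta,\qquad \mathbb E_v[-J_{c,i}(\widehat\pi,y)]\le\delta\quad(1\le i\le m).\tag{1}$$
This is the criterion of Saxena and Aggarwal. It allows slack in one run to offset violation in another. A loss $G$ induces the upper objective $\Phi(v)=\mathbb E_v[G(v,\widehat\pi)]$.

An *encoding* of a $1$-Lipschitz signal $a:\mathcal V\to[-1,1]$ is a fresh sign $B$ with
$$\mathbb P_v(B=\pm1)=\tfrac12\pm\tfrac14a(v).$$
An *encoded response* is an algorithm that accesses $v$ only through adaptively chosen encodings. It may use the environment, and it may evaluate rewards and constraints at any parameter it has computed. Let $Q(v)$ be its expected number of encodings.

## 4 Proposed Approach

We locate $v$ at increasingly fine scales. We stop at the first scale where a mixture of two fixed policies is certifiably accurate throughout the remaining region.

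### 4.1 Localization and the Lower-Level Solver

An *observation* encodes each coordinate of $v$ once and doubles the signs, so its mean is $v$. If the rewards and constraints are affine in $v$ on $\mathcal V$ and determine it, their own encodings can be used instead, at a cost depending on their conditioning.

An *$h$-estimate* $\widehat v$ is the average of $O(h^{-2}\log(1/\delta))$ fresh observations. By sub-Gaussian concentration, their number can be chosen so that
$$\mathbb E\big[(1+\|\widehat v-v\|_\infty)\,\mathbf 1\{\|\widehat v-v\|_\infty>h/(8d^2)\}\big]\le\delta^4.\tag{2}$$

**Assumption 3 (Solver).** Given a parameter $u$, with probability at least $1-\delta^4$ the routine $\mathsf{Solve}(u)$ returns a policy with suboptimality and violation at most $\delta$ at $u$. On that event it also estimates the returns of this policy, and their gradients at $u$, to within $\delta$.

The solver may depend discontinuously on $u$. The estimates cost $\widetilde O(\delta^{-2})$ rollouts, and the policy costs the same order in standard settings. If the solver has an approximation floor, $\delta$ must lie above it.

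This high-probability requirement is stronger than the in-expectation guarantee proved by Saxena and Aggarwal. For $m=1$, it can be met using any unconstrained solver with small expected suboptimality, by repetition and bisection on the multiplier.

**Algorithm 1 (Adaptive encoded response).**

1. For $h=\sqrt\delta,\sqrt\delta/2,\sqrt\delta/4,\dots$, as long as $h\ge\delta$:
   - Project an $h$-estimate onto $\mathcal V$ and add a uniform point of $\mathcal B(0,h/(8d))$. Call the result $u$.
   - Run $\mathsf{Test}(u,h)$.
   - If it passes, run $\mathsf{Sample}(u,h)$ on fresh $h$-estimates projected onto $\mathcal B(u,h)$, and return its output.
2. If no test passes, return the output of $\mathsf{Solve}$ at a $\delta$-estimate projected onto $\mathcal V$.

A returned mixture may be replaced by a randomly drawn component without affecting (1).

### 4.2 The Local Response for One Constraint

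Let $m=1$, $u=(x_0,y_0)$ and $Y=\mathcal B(y_0,h)$. Adding dummy coordinates if necessary, assume $d_x,d_y\ge1$. For $s\in Y$, the call $\mathsf{Solve}(x_0,s)$ gives a policy $\pi_s$ and an estimate $\widehat b_s$ of $\nabla_yJ_c(\pi_s,s)$. Attach to $\pi_s$ the affine function $\ell_s(y)=\langle\widehat b_s,y-s\rangle$.

Lemma 2 (in Appendix A) finds two mixtures $(\pi^\pm,\ell^\pm)$ of these pairs with $\ell^+\ge-\delta$ and $\ell^-\le\delta$ on all of $Y$. Define the positive affine functions $c^+=2\delta+\ell^+$ and $c^-=2\delta-\ell^-$, and set
$$(\pi[y],\ell[y])=\frac{c^-(y)\,(\pi^+,\ell^+)+c^+(y)\,(\pi^-,\ell^-)}{c^+(y)+c^-(y)}.\tag{3}$$
Substitution gives $|\ell[y](y)|\le2\delta$.

**Test.** Let $x_j$ range over the points $x_0\pm\frac h2e$ and $y_i$ over the points $y_0\pm\frac h2e$, where $e$ is a coordinate vector. Call $\mathsf{Solve}(x_j,y_i)$ for every pair, and estimate
$$V(x_j,y_i)-J_r(\pi[y_i],x_j).\tag{4}$$
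Pass if all the estimates are at most $C_0\delta$. The constant $C_0=O(1)$ is fixed in Lemma 6.

**Sample.** Let $M=\max_Y(c^++c^-)$. Given an input $(\widetilde x,\widetilde y)$, return $\pi^+$ with probability $c^-(\widetilde y)/M$ and $\pi^-$ with probability $c^+(\widetilde y)/M$. Otherwise repeat with a new input. After $\lceil4\log(1/\delta)\rceil$ unsuccessful trials, return $\pi^+$.

## 5 Complexity Analysis

### 5.1 One Constraint

**Theorem 1 (Typical cost).** Let $m=1$ and $\delta\le1/(4d)$, and suppose Assumptions 1–3 hold. Algorithm 1 is $O(\delta)$-accurate at every $v\in\mathcal V$. Every run makes $O(\log^2(1/\delta))$ solver calls and uses $\widetilde O(\delta^{-2})$ encodings. For every cube $\mathcal U\subseteq\mathcal V$ of side $\sigma$,
$$\frac1{\operatorname{vol}\mathcal U}\int_{\mathcal U}Q(v)\,dv=\widetilde O\Big(\frac1{\sigma\delta}\Big).\tag{5}$$
For almost every $v$, $Q(v)=\widetilde O(\delta^{-1})$ along $\delta=2^{-k}$, with a constant depending on $v$.

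The proof is in Appendix A.

### 5.2 The Upper-Level Gradient

Let $S$ be the sum of $\nabla_v\log\mathbb P_v(B)$ over the encodings in a run. Following Saxena and Aggarwal, take $\widehat g=\widehat\nabla_vG+\widehat G\,S$. Given the run, $\widehat\nabla_vG$ is unbiased for $\nabla_vG(v,\widehat\pi)$, and $\widehat G$ is unbiased for $G(v,\widehat\pi)$ minus a deterministic baseline. Both have bounded conditional second moments.

**Corollary 1 (Curvature and variance).** In the setting of Theorem 1, suppose $G$ and its first two $v$-derivatives are continuous in $v$ and uniformly bounded. In the interior of $\mathcal V$, we have $\mathbb E_v\widehat g=\nabla\Phi(v)$ and
$$\|\nabla^2\Phi(v)\|+\mathbb E_v\|\widehat g\|^2=O(1+Q(v)).$$
Both terms are therefore $\widetilde O(\delta^{-1})$ on average over $\mathcal V$.

With a solver of cost $\widetilde O(\delta^{-2})$, estimating $\nabla\Phi$ to average mean squared error $\epsilon_o$ thus takes $\widetilde O(\delta^{-3}\epsilon_o^{-1})$ lower-level transitions. The bounds of Saxena and Aggarwal give $\widetilde O(\delta^{-4}\epsilon_o^{-1})$ for their response.

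### 5.3 Lower Bounds

**Theorem 2 (Dependence on the number of constraints).** Consider any of the following cases:

- (a) $m=1$ and $\beta=1$;
- (b) $m=2$ and a certain absolute constant $\beta>1$;
- (c) any $\beta\in(1,2)$ and a suitable $m=m(\beta)$.

There is a three-action CMDP family with $m$ constraints and scalar parameter $v=y$, satisfying Assumptions 1 and 2, for which the following hold for all small $\delta$.

1. Every encoded response that is $\delta$-accurate on $[-1,1]$ has $Q(y)=\Omega(\delta^{-\beta})$ at every $y\in[-1,1]$.
2. There is a loss $G(\pi)$ with $|G|\le1$, depending on $\delta$, such that every $\delta$-accurate response with absolutely continuous $\Phi$ has $\int_{-1}^1|\Phi'|^2=\Omega(\delta^{-\beta})$.

The second statement applies to all responses. No change of encoding or of unbiased estimator can therefore improve the exponent of the average second moment. The proof is in Appendix B, which also shows that the dependence on $\sigma$ in (5) is sharp for $\sigma\ge\delta$.

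### 5.4 Generic Budgets and Unknown Dynamics

Now let one parameter $w\in\mathbb R^n$ enter all the returns, possibly through the transition kernel. Impose the constraints $J_c(\pi,w)\ge t$, with budget vector $t\in\mathbb R^m$. Put $v=(w,t)$, $d=n+m$ and $\mathcal V=[-1,1]^n\times[-\underline c/4,\underline c/4]^m$. An observation is now any fresh random vector with mean $v$ and $O(1)$-sub-Gaussian coordinates.

**Theorem 3 (Generic budgets).** Suppose $J_r(\pi,w)$ and $J_c(\pi,w)$ satisfy Assumptions 1 and 2, and Assumption 3 holds near $\mathcal V$. For small $\delta$, Algorithm 1 with the routines of Appendix C is $O(\delta)$-accurate at every $v\in\mathcal V$. Its expected number of observations is $\widetilde O(\delta^{-1})$ on average over $\mathcal V$, and almost everywhere in the sense of Theorem 1. The constants depend on $d$ and $\underline c$.

For example, let the next state be $f(s,a)+H(s,a)w$ plus standard Gaussian noise, with $f,H$ known, $H$ bounded, and $w$ unknown. For bounded signals, differentiating the trajectory likelihood gives Assumption 1 after rescaling. If finitely many queryable state–action pairs identify $w$, least squares supplies the observations. The solver only plans in a known model. Under Assumption 2, Theorem 3 then gives $\widetilde O(\delta^{-1})$ *environment transitions* for almost every $(w,t)$, whatever the reward and constraint functions.

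### 5.5 Proof Sketch

**Step 1: Certifying a cell.** With one constraint, Lagrangian bounds at the vertices of a cell combine into a bound inside it. The correct weights are inversely proportional to the multipliers. Checking (4) at the vertices therefore certifies the whole cell.

**Step 2: Finding a monotone map.** Let $\lambda(y)$ be the multiplier and $b(y)$ the constraint gradient of the optimal policy. Neither need be monotone. Their ratio $b/\lambda$ is monotone up to a linear correction, and its local variation controls the test.

**Step 3: Summing over scales.** The test at scale $h$ fails on a fraction $\widetilde O(h^2/\delta)$ of the parameters, and the next scale costs $\widetilde O(h^{-2})$ encodings. Each scale contributes $\widetilde O(\delta^{-1})$.

**Step 4: Adding a second constraint.** One cannot divide by a vector multiplier. We make $b$ and $\lambda$ oscillate together at all scales. The policy for parameter $s$ then has Lagrangian regret at least a constant times $|s-y|^{1+\alpha}$ at $y$, with $\alpha<1$.

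## 6 Conclusion

With one constraint, the typical number of encodings is at most the square root of the worst-case number, up to logarithms. With two or more constraints this can fail at every parameter, but only for a null set of budgets.

These results do not improve the worst-case cost of finding a stationary point, because upper-level iterates may concentrate on the exceptional parameters. The exact exponent for each fixed $m\ge2$ remains open; our exponent for $m=2$ is only slightly above $1$.

## Appendix A. Proof of Theorem 1

### A.1 Supporting Lemmas for Theorem 1

In the analysis, we identify policies with their return functions and take the closure under locally uniform $C^1$ convergence. By Arzelà–Ascoli, this gives a compact convex set of functions with $1$-Lipschitz gradients. The Slater condition ensures that $V$ is unchanged. The minimax theorem gives Lagrangian saddle points, whose multipliers have $\ell_1$ norm at most $2/\underline c$. Hence $V$ is $O(1)$-Lipschitz, and a policy with violation $O(\delta)$ has reward at most $V+O(\delta)$.

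Throughout, $\delta\le h\le\sqrt\delta$, so first-order Taylor expansions of returns have error $O(\delta)$ on $\mathcal B(u,2dh)$. In particular, the solver's output determines (4) to within $O(\delta)$.

**Lemma 1 (From local to global).** Suppose the following hold when the solver does not fail.

- **(S)** If $\mathsf{Test}(u,h)$ passes and $\mathsf{Sample}$ receives i.i.d. inputs in $\mathcal B(u,h)$ with mean $\bar v\in\mathcal B(u,h/(2d))$, its output is $O(\delta)$-accurate at $\bar v$.
- **(F)** For a box $\mathcal U\subseteq\mathcal V$ and every $\zeta\in\mathcal B(0,h)$, the test fails with probability at most $Ah^2/\delta$ when $u$ is uniform on $\mathcal U+\zeta$.

Suppose also that each scale uses $O(\log(1/\delta))$ estimates and solver calls. Then Algorithm 1 is $O(\delta)$-accurate on $\mathcal V$. It always uses $\widetilde O(\delta^{-2})$ observations, and it uses $\widetilde O((1+A)/\delta)$ on average over $\mathcal U$.

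*Proof.* The worst-case count is a geometric sum. The event that a solver call fails, or that an estimate used to choose $u$ exceeds the tolerance in (2), has probability $\widetilde O(\delta^4)$. It contributes $O(\delta)$ to the errors and $O(1)$ to the expected count.

Outside this event, $\|u-v\|_\infty\le h/(4d)$. Projection onto $\mathcal B(u,h)$ changes a fresh estimate only if that estimate exceeds the tolerance, and then by at most $\|\widehat v-v\|_\infty$. By (2), the projected estimates have mean $\bar v$ with $\|\bar v-v\|_\infty\le\delta^4\le h/(4d)$. Property (S) and Lipschitz continuity give accuracy at $v$. Lipschitz continuity also handles step 2 of the algorithm.

On the event that the estimate is within tolerance, $u$ has density at most $(h/(4d))^{-d}$, supported on $\mathcal B(v,(1+1/d)h/(8d))$. This is at most $e$ times the uniform density on that cube. For $v$ uniform on $\mathcal U$, property (F) therefore bounds the failure probability at scale $h$ by $eAh^2/\delta$. The next stage costs $\widetilde O(h^{-2})$, and the first costs $\widetilde O(\delta^{-1})$. Summing over scales proves the claim. ∎

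We now verify (S) and (F) for the routines of Section 4.2.

**Lemma 2 (Bracketing pair).** The mixtures $(\pi^\pm,\ell^\pm)$ can be found with $O(\log(1/\delta))$ solver calls.

*Proof.* Set $Y_1=Y$. Query the centroid $s_k$ of $Y_k$, and put $Y_{k+1}=Y_k\cap\{\ell_{s_k}\le0\}$. If $\ell_{s_k}\equiv0$, use that pair. Otherwise, a cut through the centroid retains at most a fraction $1-1/e$ of the volume (Grünbaum, 1960).

Suppose some $y\in Y$ has $\ell_{s_k}(y)<-\delta$ for all queried $s_k$. Since $\|\widehat b_{s_k}\|\le2$, the set $y+\frac{\delta}{4d}(Y-y)$ survives every cut. By volume, this is impossible after a constant times $d\log(4d/\delta)$ cuts. Thus $\min_{y\in Y}\max_k\ell_{s_k}(y)\ge-\delta$. The minimax theorem gives a convex combination $\ell^+\ge-\delta$ on $Y$. Reversing the cuts gives $\ell^-$. ∎

Put $\Lambda=1+2/\underline c$. For fixed $x$ and each $y$, choose a saddle point $(\pi^*_y,\lambda_y)$ of $J_r(\pi,x)+\lambda J_c(\pi,y)$ with $\lambda$ restricted to $[\delta,\Lambda]$. Its value $W(y)$ satisfies $V(x,y)\le W(y)\le V(x,y)+\delta$. Define the regret
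$$R_y(\pi,\ell)=W(y)-J_r(\pi,x)-\lambda_y\ell(y).$$
Every mixture $(\pi,\ell)$ of the pairs $(\pi_s,\ell_s)$ satisfies, for $y\in\mathcal B(y_0,2dh)$,
$$J_c(\pi,y)\ge\ell(y)-O(\delta),\qquad\text{and hence}\qquad R_y(\pi,\ell)\ge-O(\delta).\tag{6}$$

**Lemma 3 (Harmonic interpolation).** Let $y=\sum_kp_kz_k$ be a convex combination of points in $\mathcal B(y_0,2dh)$. Set
$$\bar\lambda=\Big(\sum_k\frac{p_k}{\lambda_{z_k}}\Big)^{-1},\qquad q_k=\frac{\bar\lambda p_k}{\lambda_{z_k}},\qquad \overline W=\sum_kq_kW(z_k).$$
Then $\bar\lambda\le\Lambda$, $V(x,y)\le\overline W+O(\delta)$, and
$$\sum_kq_kR_{z_k}(\pi,\ell)=\overline W-J_r(\pi,x)-\bar\lambda\ell(y).\tag{7}$$

*Proof.* The $q_k$ sum to one, and $q_k\lambda_{z_k}=\bar\lambda p_k$. This gives $\bar\lambda\le\Lambda$ and (7). If $\pi$ is feasible at $y$, then
$$\overline W\ge J_r(\pi,x)+\bar\lambda\sum_kp_kJ_c(\pi,z_k)\ge J_r(\pi,x)-O(\delta).\qquad∎$$

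**Lemma 4 (Soundness).** Property (S) holds for any fixed $C_0=O(1)$.

*Proof.* A positive affine function on $Y$ is at most twice its value at $y_0$. On $\mathcal B(y_0,h/2)$, it lies between $1/2$ and $3/2$ times that value. So each weight in (3) varies by a factor of at most $9$ on $\mathcal B(y_0,h/2)$.

Write $\bar v=(\bar x,\bar y)$. Because $c^\pm$ are affine, a trial returns $\pi^\pm$ with probability $c^\mp(\bar y)/M$. These two probabilities sum to at least $1/4$. The output law is thus within total variation $\delta$ of the mixture $\pi[\bar y]$. By (3) and (6), this mixture has violation $O(\delta)$ at $\bar y$.

Fix $x=x_j$. Since the test passed, $R_{y_i}(\pi[y_i],\ell[y_i])\le O(\delta)$ for every $i$. By (6), both components have regret at least $-O(\delta)$. Comparing weights gives $R_{y_i}(\pi[\bar y],\ell[\bar y])\le O(\delta)$. The point $\bar y$ lies in the convex hull of the $y_i$, so Lemma 3 yields
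$$V(x_j,\bar y)-J_r(\pi[\bar y],x_j)\le O(\delta).$$
Finally, $x\mapsto V(x,\bar y)-J_r(\pi[\bar y],x)$ is a maximum of functions that are affine up to $O(\delta)$. The bound therefore extends to the convex hull of the $x_j$, which contains $\bar x$. ∎

A map $T$ is *monotone* if $\langle T(s)-T(s'),s-s'\rangle\ge0$ for all $s,s'$. Let $\omega_T(u,\rho)$ be the supremum of this expression over $s,s'\in\mathcal B(u,\rho)$.

**Lemma 5 (Average variation).** Let $T:\mathbb R^n\to\mathbb R^n$ be monotone with $\|T\|\le L$. Then $\omega_T(\cdot,\rho)$ is bounded by a function whose average over any cube of side $\sigma$ is at most $432n^2L\rho^2/\sigma$.

*Proof.* Translate so that $u=0$, and put $K=3n\rho$. For $s\in\mathcal B(0,3\rho)$, let $P_s$ give the points $\pm Ke_j$ probabilities $\frac1{2n}\pm\frac{s_j}{2K}$. Then $P_s$ has mean $s$, and $P_s\le2P_0$. Define
$$\psi(s,s')=\mathbb E_{Z\sim P_s}\langle T(Z),Z-s'\rangle.$$
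This function is affine in each argument, and monotonicity gives $\psi(s,s')\ge\langle T(s'),s-s'\rangle$. For independent $Z,Z'\sim P_s$,
$$\psi(s,s)=\tfrac12\mathbb E\langle T(Z)-T(Z'),Z-Z'\rangle\in[0,4\psi(0,0)].$$
Hence, for $s,s'\in\mathcal B(0,\rho)$ with midpoint $\bar s$,
$$\begin{aligned}\langle T(s)-T(s'),s-s'\rangle&\le\psi(2s-s',s)+\psi(2s'-s,s')\\&=3\psi(s,s)+3\psi(s',s')-4\psi(\bar s,\bar s)\le24\psi(0,0).\end{aligned}$$
In the original coordinates,
$$\omega_T(u,\rho)\le\frac{12K}{n}\sum_j\big[T_j(u+Ke_j)-T_j(u-Ke_j)\big].$$
The integral of the $j$th difference over any interval of $u_j$ is at most $4KL$. The average is thus at most $48K^2L/\sigma$. ∎

**Lemma 6 (The test rarely fails).** For a suitable $C_0=O(1)$, property (F) holds on cubes of side $\sigma$, with $A=O(\sigma^{-1}\log(1/\delta))$.

*Proof.* **Step 1: Monotonicity.** Fix $x=x_0$. Put $b_y=\nabla_yJ_c(\pi_y^*,y)$ and $\mu_y=b_y/\lambda_y$. The saddle inequalities and Taylor's theorem give
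$$W(y')\ge J_r(\pi_y^*,x_0)+\lambda_{y'}J_c(\pi^*_y,y')\ge W(y)+\lambda_{y'}\big(\langle b_y,y'-y\rangle-\tfrac12\|y'-y\|^2\big).\tag{8}$$
Add the same inequality with $y$ and $y'$ exchanged, and divide by $\lambda_y\lambda_{y'}$:
$$\langle\mu_{y'}-\mu_y,y'-y\rangle\ge-\tfrac12\big(\lambda_y^{-1}+\lambda_{y'}^{-1}\big)\|y'-y\|^2.$$
For each level $\eta\in\{\delta,2\delta,4\delta,\dots\}$ with $\eta\le\Lambda$, the map $T_\eta(y)=\eta\mu_y+y$ is therefore monotone on $\{y\in\mathcal B(0,4d):\lambda_y\ge\eta\}$. It is bounded by $O(1)$ there.

A monotone map with values in a compact convex set extends to a monotone map on the whole space with values in that set (Debrunner and Flor, 1964, with Zorn's lemma). Extend each $T_\eta$ in this way, and define
$$\Delta_y(u)=\sum_\eta\omega_{T_\eta}(y_0,2dh).$$
By Lemma 5, for each $x_0$ the average of $\Delta_y$ over a cube of side $\sigma$ in $y_0$ is $O(h^2\sigma^{-1}\log(1/\delta))$.

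**Step 2: The interpolation gap.** Let $z_k$ range over the points $y_0\pm2d_yh\,e_l$. Represent $s\in Y$ using the weights $\frac1{2d_y}\pm\frac{(s-y_0)_l}{4d_yh}$. Let $q_k(s)$ and $\overline W(s)$ be as in Lemma 3. These weights vary by a factor of at most $3$ on $Y$, so the $q_k$ vary by a factor of at most $9$.

By (8), $W(z_k)-W(s)\le\lambda_s\langle b_{z_k},z_k-s\rangle+O(\delta)$. Also, $\sum_kq_k(s)\lambda_{z_k}(z_k-s)=0$. Therefore
$$\overline W(s)-W(s)\le\sum_kq_k(s)\,\lambda_s\lambda_{z_k}\langle\mu_{z_k}-\mu_s,z_k-s\rangle+O(\delta).$$
For each $k$, choose the level with $\eta\le\min\{\lambda_s,\lambda_{z_k}\}<2\eta$. Then $\lambda_s\lambda_{z_k}\le2\Lambda\eta$, so
$$\lambda_s\lambda_{z_k}\langle\mu_{z_k}-\mu_s,z_k-s\rangle\le2\Lambda\langle T_\eta(z_k)-T_\eta(s),z_k-s\rangle.$$
It follows that
$$\overline W(s)-W(s)\le O(\Delta_y+\delta)\qquad(s\in Y).\tag{9}$$

**Step 3: Moving the constraint parameter.** We have $\ell_s(s)=0$ and $J_r(\pi_s,x_0)\ge W(s)-2\delta$. So (7) and (9) give
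$$\sum_kq_k(s)R_{z_k}(\pi_s,\ell_s)\le O(\Delta_y+\delta).$$
By (6) and the comparison of weights, the same bound holds with $q_k(y)$ in place of $q_k(s)$, for every $y\in Y$. Average it over the components of $\pi[y]$ and apply Lemma 3:
$$V(x_0,y)-J_r(\pi[y],x_0)\le O(\Delta_y+\delta).\tag{10}$$

**Step 4: Moving the reward parameter.** Define
$$\Delta_x(u)=\sum_{i,e}\big[V(x_0+\tfrac h2e,y_i)+V(x_0-\tfrac h2e,y_i)-2V(x_0,y_i)+h^2\big].$$
Each term is nonnegative, as one sees by using the optimal policy for $(x_0,y_i)$ at the two neighboring points. Since $V$ is $1$-Lipschitz in $x$, the second difference integrates to at most $h^2/2$ along any interval in direction $e$. So $\Delta_x$ has average $O(h^2/\sigma)$.

The policy $\pi[y_i]$ has violation $O(\delta)$ at $y_i$. Its suboptimality is therefore at least $-O(\delta)$ at each of $(x_0\pm\frac h2e,y_i)$. By (10), the sum of these two suboptimalities is at most $\Delta_x+O(\Delta_y+\delta)$. Hence (4) is at most $O(\Delta_x+\Delta_y+\delta)$.

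Choose $C_0$ so that the test passes whenever $\Delta_x\le\delta$ and $\Delta_y\le\delta$. Markov's inequality gives (F). ∎

### A.2 Proof of Theorem 1

Lemmas 2, 4 and 6 verify the hypotheses of Lemma 1. This gives accuracy, the worst-case counts and (5).

Let $Q_k$ be the count for $\delta=2^{-k}$. By (5), $\int_{\mathcal V}Q_k=O(2^kk^C)$ for an absolute constant $C$. The sum $\sum_k2^{-k}k^{-C-2}Q_k(v)$ is therefore integrable, and so it is finite almost everywhere. ∎

### A.3 Proof of Corollary 1

The number $N$ of encodings is bounded, and only their probabilities depend on $v$. We may therefore differentiate under the expectation, as Saxena and Aggarwal do:
$$\nabla\Phi=\mathbb E[\nabla G+GS],\qquad \nabla^2\Phi=\mathbb E\big[\nabla^2G+\nabla G\,S^\top+S\,\nabla G^\top+G(SS^\top+\nabla S)\big].$$
An encoding of $v_i$ contributes $Be_i/(2+Bv_i)$ to $S$. This increment has conditional mean zero and conditional second moment at most $1/3$, and its derivative has norm at most $1$. Thus $\mathbb ES=0$, $\mathbb E\|S\|^2\le Q(v)/3$ and $\|\nabla S\|\le N$. Substitution proves the claims. ∎

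## Appendix B. Proof of Theorem 2

### B.1 Supporting Lemma for Theorem 2

Call $(m,\alpha)$ *attainable* if there are Hölder continuous functions $f,g:[-1,1]\to\mathbb R^{m-1}$ and $p:[-1,1]\to\mathbb R$, and a constant $c>0$, such that
$$k(s,y):=\langle f(s),g(y)-g(s)\rangle+p(y)-p(s)$$
satisfies
$$(y-s)\,k(s,y)\ge c|y-s|^{1+\alpha}\qquad(s,y\in[-1,1]).\tag{11}$$

**Lemma 7 (Steep kernels).** The pair $(2,\alpha)$ is attainable for some $\alpha\in(0,1)$. For every $\alpha\in(0,1)$, some pair $(m,\alpha)$ is attainable.

*Proof.* **Step 1: Folding infinitely many scales into finitely many coordinates.** Let $F,H:\mathbb R\to\mathbb R^r$ and $P:\mathbb R\to\mathbb R$ be bounded and Lipschitz. For $q>1$ and $A>0$, put $t=y-s$ and
$$\kappa(s,y)=\langle F(s),H(y)-H(s)\rangle+P(y)-P(s),$$
$$K(s,y)=At+\sum_{j\ge0}q^{-j\alpha}\kappa(q^js,q^jy).$$
Choose an integer $L$ with $\theta:=q^{-L\alpha/2}\le1/2$. Set $f_j(y)=q^{-j\alpha/2}F(q^jy)$ and $g_j(y)=q^{-j\alpha/2}H(q^jy)$.

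Define $f$ and $g$ with values in $\mathbb R^{rL}$. They have one block for each residue modulo $L$, equal to the sum of the $f_j$, respectively $g_j$, in that class. Define
$$p(y)=Ay+\sum_{j\ge0}q^{-j\alpha}P(q^jy)-\sum_{i<j,\ L\mid j-i}\langle f_i(y),g_j(y)\rangle.$$
In each series, the terms with largest index $j$ have total size $O(q^{-j\alpha/2})$ and Lipschitz constant $O(q^{j(1-\alpha/2)})$, with constants independent of $j$. Thus $f,g,p$ are $\alpha/2$-Hölder. Expanding gives
$$k-K=\sum_{i<j,\ L\mid j-i}\big[\langle f_j(s),g_i(y)-g_i(s)\rangle-\langle f_i(y)-f_i(s),g_j(y)\rangle\big].$$
Summing first over $j$,
$$|k-K|\le C\theta\sum_{i\ge0}q^{-i\alpha}\min\{1,q^i|t|\},\tag{12}$$
where $C$ depends only on $F$ and $H$.

**Step 2: Two constraints.** Take $r=L=1$, $F(s)=2\cos s$, $H(y)=\sin y$ and $P(y)=-\frac12\sin2y$. Then $\partial_y\kappa=2\cos s\cos y-\cos2y$, which equals $1$ at $y=s$. Moreover, $|\kappa|\le5$, $|\partial_y\kappa|\le3$ and $|\partial_y^2\kappa|\le4$. Therefore
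$$|\kappa/t|\le\min\{3,5/|t|\},\qquad|\kappa/t-1|\le2|t|.$$
Let $q$ be large, define $\alpha$ by $q^{1-\alpha}=\varrho:=7/6$, and take $A=6$. For $0<|t|\le2$, choose $J\ge0$ with $q^{-J-1/2}<|t|\le q^{-J+1/2}$. We split $K/t$ into three parts.

- The linear term and the scales $j<J$ contribute at least $6\varrho^J(1-2q^{-1/2})$, because $6+\sum_{j<J}\varrho^j=6\varrho^J$.
- Scale $J$ contributes at least $-3\varrho^J$.
- The scales $j>J$ contribute at most $5\varrho^Jq^{1/2}\sum_{i\ge1}(\varrho/q)^i=O(q^{-1/2})\varrho^J$ in absolute value.

The same splitting bounds the sum in (12) by $O(\varrho^J|t|)$, and $\theta=(\varrho/q)^{1/2}$. All these implied constants are absolute. For sufficiently large fixed $q$,
$$k/t\ge\big(3-O(q^{-1/2})\big)\varrho^J\ge\varrho^J\ge(q^{1/2}|t|)^{\alpha-1}.$$
This proves (11) with $m=2$.

**Step 3: Arbitrary exponents.** Fix $\alpha\in(0,1)$. Take $F=(\cos,-\sin)$, $H=(\sin,\cos)$ and $P=0$, so that $\kappa=\sin t$. Let $A=\sum_{j<0}q^{j(1-\alpha)}$. For $t>0$,
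$$K\ge\sum_{j\in\mathbb Z}q^{-j\alpha}\sin(q^jt)=t^\alpha\sum_{j\in\mathbb Z}\phi(j\log q+\log t),\qquad\phi(\xi)=e^{-\alpha\xi}\sin e^\xi.$$
The function $\phi$ is continuous and decays exponentially at both ends. As $q\downarrow1$, the last sum multiplied by $\log q$ therefore converges, uniformly in $t$, to
$$\int_{\mathbb R}\phi=\int_0^\infty z^{-1-\alpha}\sin z\,dz>0.$$
Fix $q$ close enough to $1$ that $K\ge ct^\alpha$ for some $c>0$. Negative $t$ are covered because $K$ is odd in $t$. The sum in (12) is at most $C_{q,\alpha}|t|^\alpha$. Taking $L$ large proves (11) with $m=2L+1$. ∎

### B.2 Proof of Theorem 2

**Step 1: Returns.** We specify policies $\pi_s$ for $s\in[-1,1]$, and bounded multipliers $\lambda(y)\ge0$. In every case $J_c(\pi_y,y)=0$. Write
$$\mathcal R_y(\pi)=J_r(\pi_y)-J_r(\pi)-\langle\lambda(y),J_c(\pi,y)\rangle.$$

For (a), take $J_r(\pi_s)=s-s^2/2$, $J_c(\pi_s,y)=y-s$ and $\lambda(y)=1-y$. Then $\mathcal R_y(\pi_s)=(y-s)^2/2$, and we set $\alpha=1$.

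For (b) and (c), take an attainable pair with $\beta=2/(1+\alpha)$. Set
$$\lambda(y)=\big(A_1\mathbf 1-g(y),\ A_2-p(y)\big),\qquad N(s)=\langle(f(s),1),\lambda(s)\rangle.$$
Choose $A_1$ and then $A_2$ so large that $\lambda\ge0$ and $N\ge1$. Define
$$J_r(\pi_s)=s,\qquad J_c(\pi_s,y)=\frac{y-s}{N(s)}\,(f(s),1).$$
Direct substitution gives $\mathcal R_y(\pi_s)=(y-s)k(s,y)/N(s)$.

In all cases, add a safe policy whose constraint returns equal $1$. Give it a constant reward so low that its regret $\mathcal R_y$ is at least $1$ for all $y$. Every regret is then nonnegative, so $\pi_y$ is optimal at $y$. Moreover,
$$\mathcal R_y(\pi_s)\ge c'|y-s|^{1+\alpha}.\tag{13}$$

**Step 2: Realization as a CMDP.** Replace $y$ in the returns by a smooth compactly supported function equal to $y$ on $[-1,1]$. The return vector $\mathbf J(s,y)$ and its $y$-derivatives are then uniformly $\alpha/2$-Hölder in $s$.

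Start at $s_0=0$. At time $j$, two actions lead to $s_{j+1}=s_j\pm2^{-j-1}$ and produce the signal vector
$$\gamma^{-j}\big(\mathbf J(s_{j+1},y)-\mathbf J(s_j,y)\big),$$
with $\mathbf J(0,y)$ added at time zero. For discount $\gamma=2^{-\alpha/2}$, these signals and their derivatives are bounded. Their discounted sum is $\mathbf J(\lim_js_j,y)$.

A third action at time zero pays the safe returns and leads to an absorbing state with zero signals. At later times it duplicates another action. Every policy is thus a probability mixture of the $\pi_s$ and the safe policy. Rescaling gives Assumptions 1 and 2.

**Step 3: Every response estimates $y$.** Draw a component of the returned policy. Let $\widehat s$ be its index, with $\widehat s=0$ for the safe policy. By (1), the expected regret is $O(\delta)$. Hence (13) gives $\mathbb E_y|\widehat s-y|^{1+\alpha}\le C\delta$. With $\rho=(8C\delta)^{1/(1+\alpha)}$,
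$$\mathbb P_y(|\widehat s-y|\ge\rho)\le\tfrac18,\qquad\mathbb E_y|\widehat s-y|\le\rho.$$
Choose $y'\in[-1,1]$ with $|y'-y|=2\rho$. The output laws at $y$ and $y'$ are at total variation distance at least $3/4$.

A single encoding has divergence $\mathrm{KL}\le\chi^2\le|y-y'|^2/3$. The chain rule up to the stopping time and Pinsker's inequality give
$$2\,\mathrm{TV}(\mathbb P_y,\mathbb P_{y'})^2\le Q(y)|y-y'|^2/3.\tag{14}$$
Thus $Q(y)=\Omega(\rho^{-2})=\Omega(\delta^{-\beta})$.

For the second claim, let $G(\pi)$ be the mean of $\sin(\widehat s/(2\rho))$ under the mixture $\pi$. Then $|\Phi(y)-\sin(y/(2\rho))|\le1/2$. So $\Phi$ changes by at least $1$ on each of $\Omega(1/\rho)$ disjoint intervals. Cauchy–Schwarz gives $\int|\Phi'|^2=\Omega(\rho^{-2})$. ∎

**Remark (Sharpness in $\sigma$).** Take two policies with rewards $\pm x$ and an inactive constraint. At $x=\pm2\delta$, a $\delta$-accurate response picks the better policy with probability at least $3/4$. For $|x|\le\delta$, its output law is therefore at distance at least $1/4$ from one of these two laws. By (14), $Q(x)=\Omega(\delta^{-2})$ there. The average over $[-\sigma/2,\sigma/2]$ is $\Omega(1/(\sigma\delta))$ for $\sigma\ge\delta$.

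## Appendix C. Proof of Theorem 3

Constants may now depend arbitrarily on $d$ and $\underline c$. For small $\delta$, every budget used below has sup norm at most $\underline c/2$, so the multipliers remain bounded. We define the two routines and verify the hypotheses of Lemma 1.

**Step 1: The test.** Write $u=(w_0,t_0)$ and $\tau=C_1h$, with $C_1\ge1$ chosen in Step 2. Call the solver at the points
$$\big(w_0+h\{-1,0,1\}^n\big)\times\{t_0,\ t_0\pm\tau e_1,\dots,t_0\pm\tau e_m\}.$$
Pass if the estimated values lie within $C_0\delta$ of an affine function $L(w,t)$, with $C_0$ chosen in Step 3.

Suppose the test passes. The slope of $L$ in $t$ is $O(1)$, since $V$ is Lipschitz and $\tau\ge\delta$. At each tested $w$, the function $t\mapsto V(w,t)-L(w,t)$ is concave, and its supergradients at $t_0$ have size $O(\delta/\tau)$. Hence $V(w,t)\le L(w,t)+O(\delta)$ at those $w$ whenever $\|t-t_0\|=O(h)$.

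Let $\ell:\mathbb R^n\to\mathbb R^m$ be affine, with $\ell=t_0+O(h)$ and $J_c(\pi,\cdot)\ge\ell-O(\delta)$ on $\mathcal B(w_0,h)$. Then
$$J_r(\pi,w)\le L(w,\ell(w))+O(\delta)\tag{15}$$
at the tested $w$. Both sides are affine up to $O(\delta)$, so (15) holds throughout $\mathcal B(w_0,h)$.

Apply this to a policy optimal at $(w,t)\in\mathcal B(u,h)$, with $\ell(w')=t+\nabla J_c(\pi,w)(w'-w)$. We obtain $V\le L+O(\delta)$ on $\mathcal B(u,h)$.

**Step 2: The sampler and property (S).** Let $\pi^{i,\pm}$ be the solver's policy at $(w_0,t_0\pm\tau e_i)$, and let $\widehat b^{i,\pm}$ be its estimated constraint Jacobian. Set
$$\ell^{i,\pm}(w)=t_0\pm\tau e_i+\widehat b^{i,\pm}(w-w_0).$$
For these pairs, (15) is an equality up to $O(\delta)$ at $w_0$. Reflecting $w$ through $w_0$ shows that it is such an equality throughout $\mathcal B(w_0,h)$. So any mixture of these pairs with $\ell(w)=t+O(\delta)$ is $O(\delta)$-accurate at $(w,t)\in\mathcal B(u,h)$.

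For $z\in[-1,1]^m$, give the pair $(i,\pm)$ weight $(1\pm z_i)/(2m)$. The resulting mixture has $\ell(w)-t=\frac\tau m(z-F_v(z))$, where
$$F_v(z)=\frac m\tau\Big[t-t_0-\sum_{i,\pm}\frac{1\pm z_i}{2m}\,\widehat b^{i,\pm}(w-w_0)\Big].$$
Choose $C_1$ so that, for all $v\in\mathcal B(u,h)$, $F_v$ maps $[-1,1]^m$ into itself and is a $1/2$-contraction.

Starting from $z^{(0)}=0$, the sampler computes $z^{(k+1)}=F_{\widetilde v_k}(z^{(k)})$ using $\lceil\log_2(1/\delta)\rceil$ inputs $\widetilde v_k$. It returns the final mixture. Since $F$ is affine in $v$ and in $z$ separately,
$$\mathbb Ez^{(k+1)}=F_{\bar v}(\mathbb Ez^{(k)}).$$
The mean mixture thus has $\ell(\bar w)=\bar t+O(\delta)$. This proves (S).

**Step 3: Property (F).** Let $\mathcal G$ consist of all tuples $(w,t,g,\lambda)$ with $(w,t)$ in a small closed neighborhood of $\mathcal V$, where $(\pi,\lambda)$ is a saddle point at $(w,t)$ and
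$$g=\nabla J_r(\pi,w)+\nabla J_c(\pi,w)^\top\lambda.$$
For two tuples, write $\Delta$ for the primed value minus the unprimed one. Evaluate the second Lagrangian at the first policy, and use $J_c(\pi,w)\ge t$:
$$\Delta V\ge\langle g,\Delta w\rangle-\langle\lambda',\Delta t\rangle-C\|\Delta w\|\big(\|\Delta w\|+\|\Delta\lambda\|\big).\tag{16}$$
Adding the inequality with the tuples exchanged gives
$$\langle\Delta g,\Delta w\rangle+\langle\Delta t,\Delta\lambda\rangle\ge-2C\|\Delta w\|\big(\|\Delta w\|+\|\Delta\lambda\|\big).$$
Following Minty (1962), set $\Psi=(g+C'w,\ t+\lambda)\in\mathbb R^d$, with $C'=2C^2+2C+1$. Then
$$\langle\Delta\Psi,(\Delta w,\Delta\lambda)\rangle\ge\tfrac12\big(\|\Delta w\|^2+\|\Delta\lambda\|^2\big).$$
So $(w,\lambda)$, and hence the whole tuple, is a Lipschitz function of the bounded vector $\Psi$. Every $h$-separated subset of $\mathcal G$ therefore has $O(h^{-d})$ elements.

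Call $u$ *bad* if $(g,\lambda)$ has diameter greater than $\delta/h$ on the part of $\mathcal G$ above $\mathcal B(u,\tau)$. If $u$ is not bad, (16) and its exchanged version show that $V$ is within $O(\delta)$ of an affine function on that cube. Choose $C_0$ so that the test then passes.

The part of $\mathcal G$ above a cube is compact. Its fibers are nonempty and connected, being continuous images of convex sets of saddle points. Hence it is connected. If $u$ is bad, this part contains at least $\delta/h^2$ points that are $h$-separated.

Take a maximal $3\tau$-separated set of bad centers in the sup norm, and let $N$ be its size. The packing bound gives $N\delta/h^2=O(h^{-d})$. By maximality, the bad set has volume at most $N(6\tau)^d=O(h^2/\delta)$.

Thus (F) holds with $\mathcal U=\mathcal V$ and $A=O(1)$. Lemma 1 gives accuracy and the average bound. The argument of Appendix A.2 gives the almost-everywhere bound. ∎
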